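# Large clusters, uncertainty and realistic pictures on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total size $Z_n$ of the percolation clusters of size at least $n$, and the size $T$ of the largest cluster. Sites or bonds are independent, with arbitrary and possibly unequal probabilities. We prove that $Z_n$ satisfies the Bernstein and Poisson tail bounds of a sum of independent variables of size $O(n)$. The constants are absolute for bond percolation on any finite graph, and depend only on the maximal degree for site percolation.

It follows that $P(T<\delta\,ET)\le e^{2-c/\delta}$ whenever $\delta\,ET\ge1$, and that $P(T\ge x\max\{1,ET\})\le e^{-cx\log x}$ for large $x$. Both rates are optimal. They improve the bounds $O(\delta)$ and $e^{-cx}$ in Hutchcroft's universal tightness theorem. As an application, we bound the type II error of the multiple-threshold maximum cluster test exponentially in terms of a local first moment. This holds for every grayscale picture and every independent noise, with no bulk condition.

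## 1. Introduction

The maximum cluster test looks for an object in a noisy image by thresholding the pixels and measuring the largest black cluster. It was developed by Langovoy and Wittich (2011a, 2011b) and, independently, by Arias-Castro and Grimmett (2013). Its appeal is that it needs no model for the boundary of the object.

Its analysis, however, has needed a model for the object. Langovoy and Wittich obtain exponential rates for objects that contain a square, while Arias-Castro and Grimmett treat cubes and paths. Langovoy and Wittich (2011b) go on to *realistic pictures*, whose intensity is unknown, varies from pixel to pixel and may be negative. They propose to run the test at many thresholds, and they leave open which pictures it then detects.

The obstacle is probabilistic. A thresholded realistic picture is a percolation model with arbitrary site probabilities. It may be subcritical in one place and critical or supercritical in another, so there is no correlation length to work with.

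The strongest result we know in this generality is the universal tightness theorem of Hutchcroft (2021, Theorem 2.2). For bond percolation on any graph, it says that the largest cluster exceeds $x$ times its typical size with probability at most $e^{-x/9}$, and falls below $\delta$ times that size with probability at most $27\delta$. Hutchcroft (2022) extends it to $\ell^p$ norms of cluster sizes. The type II error of a test is a lower tail, so this gives only polynomial accuracy. Sharper tails are known in particular models, such as the critical random graph (Pittel, 2001) and critical planar percolation (Kiss, 2014).

We prove a concentration theorem that holds in the same generality and has the optimal form. Let $Z_n$ be the total size of the clusters of size at least $n$. Up to constants, $Z_n/n$ is at least as concentrated as a Poisson variable with the same mean. In particular,
$$\operatorname{Var}Z_n\le Cn\,EZ_n .$$
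For comparison, the certificate inequality of Talagrand (1995) gives the order $n^2EZ_n$ when degrees are bounded and $EZ_n\ge n$. Borgs et al. (2005) bound this variance through the susceptibility and its truncations. Our theorem yields the optimal universal rates for both tails of the largest cluster.

Like Hutchcroft, we cut large clusters into pieces. We do not use the BK inequality, which is the source of his geometric tails. Instead, we find the pieces one after another by a depth-first search in *random* order. The main observation is that removing such a piece breaks off, on average, only a comparable amount of the remaining cluster. This holds whatever the shape of the cluster.

Depth-first exploration is a familiar tool for random graphs (Krivelevich and Sudakov, 2013). The martingale estimates that complete the proof are classical ones of Garsia and John–Nirenberg type (Garsia, 1973), and we prove the versions we need.

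The paper is arranged as follows. Section 2 states the main result, Theorem 1. Section 3 derives the tails of the maximum cluster. Section 4 treats multiple testing for realistic pictures, and Section 5 gives an uncertainty relation. Theorem 1 is proved in Section 6, in the Appendix. Independence of the sites is assumed throughout.

## 2. Percolation theory

Let $G=(V,E)$ be a finite graph with degrees at most $\Delta$, where $\Delta\ge2$, and put
$$\kappa=2\Delta+1 .$$
Independently of the others, each site $v$ is either *closed*, or *open* with a weight $w(v)\in[0,1]$. The law of this state may depend on $v$, and the weight may be random. Ordinary site percolation is the case of unit weights.

A *cluster* is a connected component of the open sites. The weight $w(S)$ of a set $S$ of open sites is the sum of their weights. We write $K_v$ for the cluster of $v$, which is empty if $v$ is closed, and $T=\max_v w(K_v)$.

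**Definition 1.** Let $n\ge1$ be real. A cluster is *heavy* if its weight is at least $n$, and *light* otherwise. We denote by $Z_n$ the total weight of the heavy clusters, and set
$$\Lambda_n=EZ_n/n .$$

For unit weights, $\Lambda_n=n^{-1}\sum_vP(|K_v|\ge n)$. Each summand depends only on the site probabilities within distance $n$ of $v$.

**Theorem 1 (Concentration).** *For every $n\ge1$ the following hold.*

1. *We have*
$$P(Z_n=0)\le\exp(1-\Lambda_n/\kappa).$$

2. *For every $z\ge1$ and every site $v$,*
$$E\,z^{Z_n/\kappa n}\le e^{\Lambda_nz},\qquad E\big[z^{Z_n/\kappa n};\,w(K_v)\ge n\big]\le z\,e^{\Lambda_nz}\,P(w(K_v)\ge n).$$
*In particular, $P(Z_n\ge xn)\le(e\kappa\Lambda_n/x)^{x/\kappa}$ for all $x>0$.*

3. *There is a constant $C$, depending only on $\Delta$, such that $\operatorname{Var}Z_n\le Cn\,EZ_n$ and, for all $t>0$,*
$$P(|Z_n-EZ_n|\ge t)\le2\exp\Big(-\frac{t^2}{Cn(EZ_n+t)}\Big).$$

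**Proof:** See the Appendix. ∎

For bond percolation no bound on the degrees is needed.

**Lemma 1.** *Consider independent bond percolation on any finite graph, with arbitrary edge probabilities and fixed vertex weights in $[0,1]$. Then Theorem 1 holds with $\Delta=3$ and $\kappa=7$.*

**Proof:** Replace each vertex $v$ of degree $d$ by a path of $d+1$ sites that are always open. Give the first site the weight of $v$ and the others weight zero. Assign each of the other $d$ sites to one edge at $v$.

Replace each edge by a site of weight zero that is open exactly when the edge is. Join it to the two sites assigned to that edge. The new graph has degrees at most three, and its clusters have the same weights as the old ones. ∎

The lemma extends to countable graphs in which finitely many vertices have nonzero weight. Indeed, along an exhaustion by finite subgraphs, $Z_n$ and $w(K_v)$ are bounded and eventually constant. This covers the setting of Hutchcroft (2021).

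**Remark.** (i) Let $G$ be a disjoint union of paths of $n$ sites with unit weights. In each path let one site be open with probability $p$ and the others be open surely. Then $Z_n/n$ is binomial, and nearly Poisson for small $p$. So only the constants in Theorem 1 can be improved.

(ii) For site percolation the constants must depend on $\Delta$. Take a star with $\Delta$ open leaves whose centre is open with probability $1/2$. Then $P(Z_2=0)=1/2$ and $\Lambda_2=(\Delta+1)/4$. Hence $\kappa$ has the right order in part 1.

## 3. The maximum cluster and its rates

**Theorem 2 (Optimal universal tails).** *In the setting of Section 2, or that of Lemma 1 with $\kappa=7$, the following hold.*

1. *For $n\ge1$ we have $P(T<n)\le\exp(1-\Lambda_n/\kappa)$. In particular, if $\delta\,ET\ge1$, then*
$$P(T<\delta\,ET)\le\exp\Big(2-\frac1{\kappa\delta}\Big).$$

2. *Let $n\ge1$ satisfy $P(T\ge n)\le1/2$, as $n=\max\{1,2ET\}$ does. Then for $x\ge2\kappa^2$ and every $v$,*
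$$P(T\ge xn)\le\Big(\frac{2e\kappa^2}{x}\Big)^{x/\kappa},$$
$$P(w(K_v)\ge xn)\le e\Big(\frac{2e\kappa^2}{x}\Big)^{x/\kappa-1}P(w(K_v)\ge n).$$

**Proof:** The events $\{T<n\}$ and $\{Z_n=0\}$ coincide, which gives the first bound. Moreover,
$$EZ_n\ge E[T;T\ge n]\ge ET-n .$$
For $n=\delta\,ET$ this gives $\Lambda_n\ge1/\delta-1$, and part 1 follows.

In part 2 we have $1/2\le P(T<n)\le e^{1-\Lambda_n/\kappa}$, so $\Lambda_n\le2\kappa$. Each of the events $\{T\ge xn\}$ and $\{w(K_v)\ge xn\}$ implies $Z_n\ge xn$. Apply Markov's inequality to the two bounds of Theorem 1(2), with $z=x/(2\kappa^2)$. ∎

**Remark.** (i) Both rates are attained. Take a path of $m$ open sites of weight zero. Attach to each a leaf of weight one that is open with probability $\mu/m$. As $m\to\infty$, $T$ converges to a Poisson variable with mean $\mu$.

For $\mu=1$ the upper tail is $e^{-(1+o(1))x\log x}$. For $\mu=1/\delta$ the lower tail at $\delta\,ET$ is $e^{-1/\delta}$.

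(ii) Information about a single cluster can be inserted directly. Suppose that bond percolation on a graph with $|V|$ vertices satisfies $P(|K_v|\ge n)\ge bn^{-1/2}$ for all $v$ and all $1\le n\le b'|V|^{2/3}$. Then
$$P\big(T<\delta|V|^{2/3}\big)\le\exp\big(1-b\,\delta^{-3/2}/7\big),\qquad |V|^{-2/3}\le\delta\le b'.$$
Borgs et al. (2005, Theorem 1.3) prove this hypothesis in the scaling window of finite transitive graphs that satisfy their triangle condition. Their bound on the lower tail is $O(\delta)$.

(iii) When there is exactly one heavy cluster, $T=Z_n$. Theorem 1(3) therefore also controls the fluctuations of a giant component on any graph, up to the probability that it fails to be the only heavy cluster.

## 4. Multiple testing for realistic pictures

Let the sites of $G$ be pixels. We observe
$$Y(v)=f(v)+\varepsilon(v),\qquad v\in V,$$
where $f$ is any real function and the $\varepsilon(v)$ are independent. We assume no moments, symmetry or common law for the noise. The values $Y(v)$ may also be clipped by a bounded detector. The problem is to test $f=0$ against $f\ne0$.

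**Definition 2 (The multiple cluster test).** Fix $m$ rules for colouring pixels black, each of the form $Y(v)\ge a_k$ or $Y(v)\le-a_k$. Fix critical sizes $\phi_1,\dots,\phi_m\ge1$. The test rejects if, for some $k$, the $k$-th rule produces a black cluster of at least $\phi_k$ pixels.

Let $K_v^{(k)}$ be the black cluster of $v$ under the $k$-th rule, and put
$$\Lambda^{(k)}(f)=\frac1{\phi_k}\sum_{v\in V}P_f\big(|K_v^{(k)}|\ge\phi_k\big).$$

**Theorem 3.** *The type I error $\alpha$ and the type II error $\beta(f)$ of the multiple cluster test satisfy $\alpha\le\sum_k\Lambda^{(k)}(0)$ and*
$$1-\sum_{k=1}^m\Lambda^{(k)}(f)\;\le\;\beta(f)\;\le\;\exp\Big(1-\frac1\kappa\max_k\Lambda^{(k)}(f)\Big).$$
*On any finite part of the triangular lattice one may take $\kappa=13$.*

**Proof:** Each rule gives an independent site percolation with unit weights. It causes a rejection exactly when its $Z_{\phi_k}$ is at least $\phi_k$. By Markov's inequality, this has probability at most $\Lambda^{(k)}(f)$. Summing over $k$ gives the bound on $\alpha$ and the lower bound on $\beta(f)$.

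The test accepts only if every rule does. Theorem 2(1), applied to the best rule, gives the upper bound. ∎

A picture is thus missed with high probability when $\sum_k\Lambda^{(k)}(f)$ is small. It is found with exponential accuracy when some $\Lambda^{(k)}(f)$ is large. The two quantities differ by a factor of at most $m$, and neither refers to the shape of an object.

**Remark.** (i) Bulk conditions are one way to bound $\Lambda^{(k)}(f)$ from below. On the triangular lattice, suppose that the $k$-th rule colours each pixel of a set $O$ black with probability at least $p>1/2$. Let $O^\circ$ consist of the pixels whose ball of radius $\phi_k$ lies in $O$, and let $\theta(p)>0$ be the percolation probability. Then $\Lambda^{(k)}(f)\ge\theta(p)|O^\circ|/\phi_k$, and so
$$\beta(f)\le\exp\Big(1-\frac{\theta(p)\,|O^\circ|}{13\,\phi_k}\Big).$$

(ii) For a single rule, the two mean cluster sizes alone give a rate. Put $n_0=\max\{1,2E_0T\}$ and $r=E_fT/n_0$. For large $r$, Theorem 2 with the critical size $n_0\sqrt{r/\log r}$ gives
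$$\alpha+\beta(f)\le\exp\big(-c\sqrt{r\log r}\big),$$
where $c>0$ depends only on $\Delta$. Tails of order $e^{-cx}$ and $\delta$ would give only $O(r^{-1}\log r)$.

## 5. Uncertainty

The statistic $Z_n$ can itself be used as a test. Fix one colouring rule and a size $n$. Let $p_v(f)$ be the probability that $v$ is black, and define
$$d(f)=\Big|\sqrt{\Lambda_n(f)}-\sqrt{\Lambda_n(0)}\Big|,$$
$$H(f)^2=\sum_v\Big(\arcsin\sqrt{p_v(f)}-\arcsin\sqrt{p_v(0)}\Big)^2 .$$

**Theorem 4 (Uncertainty).** *Let $C$ be the constant of Theorem 1(3).*

1. *For every picture and every $s>0$,*
$$P\Big(\big|\sqrt{Z_n/n}-\sqrt{\Lambda_n}\big|\ge s\Big)\le2e^{-s^2/2C}.$$
*Hence the test that compares $\sqrt{Z_n/n}$ with the midpoint of $\sqrt{\Lambda_n(0)}$ and $\sqrt{\Lambda_n(f)}$ has both errors at most $2e^{-d(f)^2/8C}$.*

2. *For every $n$, we have $d(f)\le\sqrt C\,H(f)$.*

**Proof:** Put $u=\max\{s,\sqrt{\Lambda_n}\}$. The event in part 1 implies $|Z_n-EZ_n|\ge nsu$. Since $\Lambda_n+su\le2u^2$, Theorem 1(3) gives the claim.

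For part 2, move each angle $\arcsin\sqrt{p_v}$ linearly between its two values as $s$ runs over $[0,1]$. The Fisher information of this family of product measures is $4H(f)^2$. By the Cauchy–Schwarz inequality,
$$\Big|\frac{d}{ds}EZ_n\Big|\le2H(f)\sqrt{\operatorname{Var}Z_n}\le2H(f)\sqrt{Cn\,EZ_n}.$$
Integrating gives the result. ∎

**Remark.** Suppose the noise is identically distributed, symmetric and continuous, and use the threshold zero. If $|f|\le\rho$ and $f$ vanishes outside $M$ pixels, part 2 gives
$$d(f)\le\tfrac\pi2\sqrt{CM}\;P(0<\varepsilon<\rho).$$
This involves the same functional of the noise as the relation of Langovoy and Wittich (2011b), and it holds for every $n$ and every graph of degree at most $\Delta$. It is only an upper bound on the separation $d(f)$. For homogeneous percolation, related information bounds appear in Dewan and Muirhead (2023).

**Appendix.**

## 6. The proof of Theorem 1

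Fix $n$, write $Z=Z_n$ and $\Lambda=\Lambda_n$, and let $\omega$ be the configuration. For $U\subset V$, a *cluster of $U$* is a cluster of the configuration obtained by closing all sites outside $U$. Let $Z(U)$ be the total weight of the heavy clusters of $U$.

Closing a site cannot increase $Z(U)$. It decreases $Z(U)$ by at most $(\Delta+1)n$, because only the site itself and at most $\Delta$ light clusters are lost.

### 6.1. Random depth-first search

Fix an order on $V$. We reveal one site at each of $|V|$ steps, and write $U_t$ for the set of sites still unrevealed after step $t$. A revealed open site is said to be *found*. Found sites are grouped into *searches* as follows.

- If no search is active, reveal the first unrevealed site. If it is open, it starts a new search.
- If a search $S$ is active, take the most recently found site of $S$ that has an unrevealed neighbour. Reveal one of its unrevealed neighbours, chosen uniformly at random. If that neighbour is open, add it to $S$.
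- After each step, the search ends in *success* if $w(S)\ge n$. Otherwise it ends in *failure* if $S$ has no unrevealed neighbour.

The searches are connected and partition the open sites. Active and failed searches weigh less than $n$, and successful ones weigh less than $2n$. We shall use the following property.

**(D)** *Let $K$ be a cluster of $U_t$. Once a site of $K$ is found, no site outside $K$ is found until all of $K$ has been found or a search has succeeded.*

Indeed, while $K$ is incomplete, some found site of $K$ has an unrevealed neighbour. The search therefore continues from a site of $K$, and the unrevealed open neighbours of that site lie in $K$.

Let $\mathcal F_t$ record the first $t$ steps together with the identity, but not the state, of the next site to be revealed. Given $\mathcal F_t$, the sites of $U_t$ are independent and have their original laws. Put
$$R_t=Z(U_t),\qquad \Phi(U)=EZ(U),\qquad \Phi_t=\Phi(U_t).$$
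Then $R_t$ decreases from $Z$ to $0$, and $\Phi_t$ decreases from $n\Lambda$ to $0$. Moreover $\Phi_{t+1}$ is $\mathcal F_t$-measurable, and
$$E[R_\tau\mid\mathcal F_\tau]=\Phi_\tau\tag{1}$$
for every stopping time $\tau$.

For a stopping time $\sigma$, let $\sigma'$ be the first time strictly after $\sigma$ at which a search succeeds. Here and below, a time whose defining condition is never met is set equal to $|V|$.

**Lemma 2.** *For every stopping time $\sigma$,*
$$E[R_\sigma-R_{\sigma'}\mid\omega,\mathcal F_\sigma]\le\kappa n .$$

**Proof:** Fix $\omega$, so that only the choices of neighbours are random. Call step $t$ *cutting* if the site $x_t$ that it reveals lies in a heavy cluster of $U_{t-1}$. Other steps do not change $R$. At a cutting step,
$$R_{t-1}-R_t=w(x_t)+\ell_t,$$
where $\ell_t$ is the total weight of the light clusters of $U_t$ adjacent to $x_t$.

By (D), a search that contains a cutting step succeeds. Hence all cutting steps in $(\sigma,\sigma']$ belong to one search $S$, which succeeds at time $\sigma'$. If there are no such steps, there is nothing to prove.

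Let $t\in(\sigma,\sigma')$ be cutting. Then $x_t$ has an open neighbour in $U_t$, since otherwise it would be a heavy cluster by itself and $S$ would succeed at time $t$. Given the history up to the finding of $x_t$, the next site found is uniform among these open neighbours.

Let $L_t$ be the cluster of $U_t$ containing that next site. Put $y_t=w(L_t)$ if $L_t$ is light, and $y_t=0$ otherwise. Each cluster of $U_t$ adjacent to $x_t$ is chosen with probability at least $1/\Delta$. So the conditional mean of $y_t$ is at least $\ell_t/\Delta$.

Let $B$ be the sum of $w(x_t)+y_t$ over the cutting steps $t\in(\sigma,\sigma')$. Summing the preceding bound gives
$$E[R_\sigma-R_{\sigma'}\mid\omega,\mathcal F_\sigma]\le E\big[\Delta B+R_{\sigma'-1}-R_{\sigma'}\mid\omega,\mathcal F_\sigma\big].\tag{2}$$

By (D), a light $L_t$ is found completely before any other site is found, unless $S$ succeeds first. None of its sites is found at a cutting step. The sites $x_t$ and the light clusters $L_t$ are therefore pairwise disjoint. Recall that $S$ weighs less than $n$ before step $\sigma'$. There are two cases.

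- Step $\sigma'$ is cutting. Then all the sites counted in $B$ were found before it, so $B<n$. Also $R_{\sigma'-1}-R_{\sigma'}\le(\Delta+1)n$.
- Step $\sigma'$ is not cutting. Then at most one light $L_t$ is incomplete before it, so $B<2n$. Also $R_{\sigma'-1}=R_{\sigma'}$.

In both cases the variable on the right of (2) is at most $(2\Delta+1)n$. ∎

### 6.2. The proof of parts 1 and 2

Let $N$ be the number of successful searches. Put $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j'$.

**Lemma 3.**

(i) $Z\le\kappa n\,E[N\mid\omega]$.

(ii) *Let $\sigma$ be a stopping time at which no search is active. Given $\mathcal F_\sigma$, the probability of at least $k$ further successes is at most $(\Phi_\sigma/n)^k/k!$.*

(iii) $P(N=0)\le e^{1-\Lambda/\kappa}$.

**Proof:** (i) We have $Z=\sum_{j\ge0}(R_{\sigma_j}-R_{\sigma_{j+1}})$. The $j$-th term vanishes unless $R_{\sigma_j}>0$. That event is determined by $\omega$ and $\mathcal F_{\sigma_j}$. It forces a later cutting step, and hence $N>j$. By Lemma 2,
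$$Z\le\kappa n\sum_{j\ge0}P(N>j\mid\omega)=\kappa n\,E[N\mid\omega].$$

(ii) Put $\gamma=(\Phi_\sigma-\Phi_{\sigma'})/n$ if there is a success after $\sigma$, and $\gamma=\infty$ otherwise. For $s\ge0$ define
$$\tau=\sigma'\wedge\min\{t\ge\sigma:\ \Phi_\sigma-\Phi_{t+1}>sn\}.$$
This is a stopping time because $\Phi_{t+1}$ is $\mathcal F_t$-measurable, and it satisfies $\Phi_\sigma-\Phi_\tau\le sn$.

If $\gamma\le s$, then $\tau=\sigma'$ and a connected open subset of $U_\sigma$ of weight at least $n$ has been revealed. Thus $R_\sigma-R_\tau\ge n$ on this event. By (1),
$$P(\gamma\le s\mid\mathcal F_\sigma)\le\frac1nE[\Phi_\sigma-\Phi_\tau\mid\mathcal F_\sigma]\le s .\tag{3}$$

We now use induction on $k$, the case $k=0$ being trivial. Write $\lambda=\Phi_\sigma/n$. No search is active at time $\sigma'$. By the induction hypothesis at $\sigma'$ and then (3), the probability of at least $k$ further successes is at most
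$$E\Big[\frac{(\lambda-\gamma)^{k-1}}{(k-1)!}\,;\,\gamma\le\lambda\ \Big|\ \mathcal F_\sigma\Big]\le\int_0^\lambda\frac{(\lambda-s)^{k-1}}{(k-1)!}\,ds=\frac{\lambda^k}{k!}.$$

(iii) Let $A=\Phi_0-\Phi_{\sigma_1}$ and $\psi(a)=E(A-a)_+$. For $a\ge0$ put
$$\sigma=\min\{t:\ \Phi_0-\Phi_{t+1}>a\}.$$
Then $\{A>a\}=\{\sigma<\sigma_1\}\in\mathcal F_\sigma$. On this event $\sigma'=\sigma_1$ and $A-a\le\Phi_\sigma-\Phi_{\sigma'}$. Lemma 2 and (1) give
$$\psi(a)\le\kappa n\,P(A>a).$$
Since $\psi'(a)=-P(A>a)$ almost everywhere and $\psi(0)\le\kappa n$, we obtain $\psi(a)\le\kappa n\,e^{-a/\kappa n}$.

We may assume $\Lambda\ge\kappa$. On $\{N=0\}$ we have $A=n\Lambda$. Therefore
$$\kappa n\,P(N=0)\le\psi(n\Lambda-\kappa n)\le\kappa n\,e^{1-\Lambda/\kappa}.\qquad∎$$

Part 1 of Theorem 1 follows from (iii), since $Z=0$ implies $N=0$.

For part 2, let $z\ge1$. By (i) and Jensen's inequality, $z^{Z/\kappa n}\le E[z^N\mid\omega]$. By (ii),
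$$Ez^N\le\sum_{k\ge0}z^kP(N\ge k)\le e^{\Lambda z}.$$
This is the first bound. The tail estimate follows with $z=x/(\kappa\Lambda)$, and it is trivial when $x<\kappa\Lambda$ or $\Lambda=0$.

For the second bound, put $v$ first in the order on $V$. By (D), the event $\{w(K_v)\ge n\}$ occurs exactly when the first successful search contains $v$. So it is determined both by $\omega$ and by $\mathcal F_{\sigma_1}$. Applying (ii) at $\sigma_1$ gives $E[z^N\mid\mathcal F_{\sigma_1}]\le ze^{\Lambda z}$, and the bound follows.

### 6.3. The proof of part 3

Let $M_t=E[Z\mid\mathcal F_t]$. This martingale runs from $EZ$ to $Z$. Changing one site changes $Z$ by at most $(\Delta+1)n$, so the increments of $M$ obey the same bound.

A failed search has no unrevealed neighbour when it ends. Any other search adjacent to it must therefore be earlier and successful. Consequently:

**(F)** *A search that has ended lies in a heavy cluster of $\omega$ if and only if it succeeded or is adjacent to an earlier successful search.*

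Let $W_t$ be the total weight of the searches that have ended by time $t$ and lie in heavy clusters of $\omega$. By (F), $W$ is adapted. It increases from $0$ to $Z$, with jumps smaller than $2n$.

Divide time into *epochs* by setting $\tau_0=0$ and
$$\tau_j=\min\{t:\ W_t\ge W_{\tau_{j-1}}+n\}.$$
The number of epochs, $J=\min\{j:\tau_j=|V|\}$, satisfies
$$J\le Z/n+1 .\tag{4}$$
Within an epoch $W$ grows by less than $3n$, and a success can occur only at the last step.

**Lemma 4.** *If $\sigma$ and $\tau$ are stopping times with $\tau_{j-1}\le\sigma\le\tau\le\tau_j$, then*
$$E\big[\,|M_\tau-M_\sigma|\mid\mathcal F_\sigma\big]\le bn,\qquad b=2(\kappa+6).$$

**Proof:** Let $\omega'$ be obtained from $\omega$ by closing all sites revealed in $(\sigma,\tau]$. Let $Z'\le Z$ be the total weight of its heavy clusters.

Both $M_\sigma$ and $E[Z'\mid\mathcal F_\tau]$ keep the states revealed by time $\sigma$. The first averages over all of $U_\sigma$. The second closes a known part of $U_\sigma$ and averages over the rest. By monotonicity, $E[Z'\mid\mathcal F_\tau]\le M_\sigma$, and so
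$$(M_\tau-M_\sigma)_+\le E[Z-Z'\mid\mathcal F_\tau].\tag{5}$$

Call a site *lost* if it lies in a heavy cluster of $\omega$ but not of $\omega'$. Then $Z-Z'$ is the total weight of the lost sites.

First consider lost sites that are found by time $\tau$. By (F), no search that ended by time $\sigma$ contains one. Searches that end in $(\sigma,\tau]$ contribute at most $W_\tau-W_\sigma<3n$. The search active at time $\tau$, if any, contributes less than $n$.

Next consider a lost site $x\in U_\tau$, and let $K$ be its cluster in $U_\sigma$. There are three cases.

- *$K$ is heavy.* Then $x$ is counted in $R_\sigma$. It is not counted in $R_\tau$, because $\omega'$ agrees with $\omega$ on $U_\tau$. These sites weigh at most $R_\sigma-R_\tau$.
- *$K$ is light and has been partly found by time $\tau$.* There is no success in $(\sigma,\tau)$, so by (D) there is at most one such $K$. These sites weigh less than $n$.
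- *$K$ is light and none of it has been found by time $\tau$.* Since $x$ lies in a heavy cluster of $\omega$, the set $K$ is adjacent to a site found by time $\sigma$. That site is not in a search that had failed by then, as such a search has no neighbour in $U_\sigma$. Nor is it in a search that had succeeded by then, as $x$ would not be lost. So it belongs to the search active at time $\sigma$. All sites in this case thus lie in a single cluster of $\omega'$. That cluster is light, so they weigh less than $n$.

Since $\tau\le\sigma'$, we conclude that
$$Z-Z'\le6n+R_\sigma-R_{\sigma'}.$$
By (5) and Lemma 2, $E[(M_\tau-M_\sigma)_+\mid\mathcal F_\sigma]\le(\kappa+6)n$. The increment $M_\tau-M_\sigma$ has conditional mean zero, which gives the lemma. ∎

In what follows, $c_i$ and $C_i$ are positive constants that depend only on $\Delta$. Put $D_j=M_{\tau_j}-M_{\tau_{j-1}}$.

Divide the $j$-th epoch into consecutive periods. A period ends when $M$ has moved by at least $2bn$ since the period began, or when the epoch ends. Each period moves $M$ by at most $b_1n$, where $b_1=2b+\Delta+1$.

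By Lemma 4 and Markov's inequality, a period moves $M$ by $2bn$ or more with conditional probability at most $1/2$. Otherwise it is the last period of the epoch. Hence
$$P\big(|D_j|>ib_1n\mid\mathcal F_{\tau_{j-1}}\big)\le2^{-i},\qquad i=1,2,\dots$$
As $D_j$ has conditional mean zero, there are $c_1$ and $C_1$, with $c_1\le1/(2C_1)$, such that
$$E\big[e^{\theta D_j}\mid\mathcal F_{\tau_{j-1}}\big]\le e^{C_1\theta^2n^2}\qquad\text{for }|\theta|n\le c_1 .$$

The event $\{J\ge j\}$ belongs to $\mathcal F_{\tau_{j-1}}$, and $D_j=0$ for $j>J$. Multiplying over the epochs gives
$$E\exp\big(\theta(Z-EZ)-C_1\theta^2n^2J\big)\le1 .$$
Inserting (4), we obtain
$$E\exp\big((\theta-C_1n\theta^2)(Z-EZ)\big)\le\exp\big(C_1\theta^2n(EZ+n)\big).$$
Every $u$ with $|u|n\le c_1/2$ equals $\theta-C_1n\theta^2$ for some $\theta$ with $|\theta|\le2|u|$. So if $\Lambda\ge1$, then
$$\log Ee^{u(Z-EZ)}\le C_2u^2n\,EZ\qquad\text{for }|u|n\le c_2 .\tag{6}$$

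Now suppose $\Lambda<1$ and $|u|n\le1$. The function $s\mapsto s^2e^{|u|s}$ is increasing and convex on $[0,\infty)$. Lemma 3(i) and (ii) give
$$E\big[Z^2e^{|u|Z}\big]\le\kappa^2n^2E\big[N^2e^{\kappa N}\big]\le\kappa^2n^2\sum_{k\ge1}k^2e^{\kappa k}\frac{\Lambda^k}{k!}\le C_3n\,EZ .$$
Since $e^{uZ}\le1+uZ+u^2Z^2e^{|u|Z}$, inequality (6) holds in this case too, after adjusting the constants.

Letting $u\to0$ in (6) gives $\operatorname{Var}Z\le2C_2n\,EZ$. Finally, apply Markov's inequality to (6) with
$$|u|=\min\Big\{\frac{t}{2C_2n\,EZ},\ \frac{c_2}{n}\Big\}$$
and both signs of $u$. Each tail is at most $e^{-|u|t/2}$. This is the Bernstein bound of part 3, and the proof of Theorem 1 is complete. ∎
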